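# A fourth-root law, up to logarithms, for the communication cost of discrete fourth order parabolic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robust a solver for one mixed finite element step of a fourth order parabolic equation can be in its two diffusion coefficients. We use linear elements on a uniform mesh of size $h$ on the unit square, with scalar coefficients in $[1,K]$ that are constant on each element. Two processors with unlimited computing power each hold half of the square. In the worst case over the data and the time step, halving the residual costs $h^{-1}\min\{K^{1/4},h^{-1}\}$ bits of communication, up to powers of $\log(K/h)$ and an additive term $h^{-1}$. The lower bound holds for all algorithms, including nonlinear and randomized ones. It uses two-valued coefficients that vary on the mesh scale and one suitably chosen time step. For equal coefficients, $O(h^{-1}\log^2(K/h))$ bits suffice.

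## 1 Introduction

Equations of the form $u_t=-\operatorname{div}(a\nabla\operatorname{div}(b\nabla u))$ arise in models of phase separation, thin films and surface diffusion. An implicit step of a mixed method leads to a block system in which two stiffness matrices are coupled by a mass matrix.

Bänsch, Morin and Nochetto [4] preconditioned this system by operator splitting. Zheng, Chen, Hu, Chen, Nochetto and Xu [20] combined mass lumping, multigrid and GMRes. They bounded the spectrum of the lumped preconditioned system when the square root $\tau$ of the time step satisfies $\tau\ge Ch^2$, or when the two stiffness matrices are proportional. Their experiments, one of which has a degenerate coefficient, suggest robustness in $h$, $\tau$ and the coefficients. Brenner, Diegel and Sung [7] proved parameter-robust bounds for a Cahn–Hilliard system. For a single scalar diffusion operator, graph sparsification [5] gives preconditioners that are insensitive to contrast. One may therefore hope that some coefficient-adapted version of [20] is robust for all $a$ and $b$.

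To rule this out, one needs a lower bound for all algorithms. Kyng and Zhang [14] and Bafna and Vyas [3] proved conditional hardness results for linear systems. Quadratic communication bounds are known for exact solution [19], for restricted algebraic protocols [17], and over finite fields [16]. Approximate problems have been treated in the one-pass model [8] and in the matrix–vector model [9]. None of these results covers approximate solution with unrestricted interaction, or matrices with the present structure.

In this paper, we count the bits that must cross the midline of the unit square. For a uniform mesh and elementwise constant $1\le a,b\le K$, let $S$ be the least number of bits that suffices to halve the residual for every $0<\tau\le1$. With $\Lambda=\log_2(K/h)$, we prove
$$
c\Lambda^{-37}\le \frac{S+h^{-1}}{h^{-1}\min\{K^{1/4},h^{-1}\}}\le C\Lambda^3. \tag{1.1}
$$
A multigrid cycle sends about $h^{-1}$ numbers across the midline. Any method whose setup and iterations each have this cost, with polylogarithmic word length, therefore needs $\min\{K^{1/4},h^{-1}\}$ iterations in the worst case, up to logarithms. The examples have $K^{-1/2}h^2\le\tau\le h^2$, and both coefficients vary on the mesh scale. We make $a$ large on horizontal wires and $b$ large on vertical wires, so that the mass matrix encodes a dense matrix at the crossings.

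Section 2 defines the problem and the cost. Section 3 constructs the coefficients, and Section 4 proves the required bound for dense matrices. Sections 5 and 6 establish the two sides of (1.1).

## 2 Model Problem and Cost of a Solver

### 2.1 Model problem and discretization

On $\Omega=(0,1)^2$ we consider
$$
u-\tau\operatorname{div}(a\nabla v)=f,\qquad \tau\operatorname{div}(b\nabla u)+v=g,\qquad u=v=0\ \text{ on }\partial\Omega .
$$
Let $h^{-1}\ge4$ be a power of two. Divide $\Omega$ into squares of side $h$, cut them by parallel diagonals, and use continuous linear elements. The coefficients are constant on each triangle and lie in $[1,K]$, where $K\ge2$.

Put $t=\tau/h^2$, and absorb $t$ into the stiffness matrices. After division by $h^2$, the discrete system is
$$
\mathcal A\begin{pmatrix}v\\u\end{pmatrix}:=\begin{pmatrix}A&M\\M&-B\end{pmatrix}\begin{pmatrix}v\\u\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \|w\|_A^2=t\sum_e a_e(\delta_ew)^2, \tag{2.1}
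$$
and likewise for $B$. Here $e$ runs over horizontal and vertical edges, $\delta_ew$ is the difference along $e$, and $a_e$ is the mean of $a$ over the two adjacent triangles.

The matrix $M$ has a symmetric nonnegative stencil of sum one, contained in a $3\times3$ square, and $I/4\le M\le I$. We use no other property of $M$. All results therefore also hold for the lumped system $\mathcal B$ of [20], in which $M=I$.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\sigma(\cdot)$ for the least singular value. The letters $c,C$ denote positive absolute constants.

Elimination gives
$$
v=M^{-1}(g+Bu),\qquad (I+T)u=M^{-1}(f-AM^{-1}g),\qquad T=M^{-1}AM^{-1}B. \tag{2.2}
$$
The matrix $T$ is selfadjoint and nonnegative in the $B$ inner product, and $B$ has condition number at most $CK/h^2$. Hence
$$
\|\mathcal A\|,\ \|\mathcal A^{-1}\|\le (K/h)^C\qquad\text{for }0<t\le K/h^2. \tag{2.3}
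$$
The same bounds hold for the Dirichlet problems on the two halves of $\Omega$.

We call a quantity *negligible* if it can be made smaller than any prescribed fixed power of $h/K$ by enlarging constants. By (2.3), rounding polynomially bounded numbers to $O(\Lambda)$ bits has a negligible effect.

### 2.2 Solvers on two subdomains

Let $\Gamma$ be the set of nodes on the line $x_1=1/2$. Processor $P_1$ holds the coefficients and right-hand side on the left half, including $\Gamma$. Processor $P_2$ holds the rest. Both know $h,K,\tau$.

A *solver of cost $S$* is a protocol that exchanges at most $S$ bits, after which each processor outputs its own entries of a vector $\tilde w$. For all admissible coefficients and all $r=(f,g)$ with $|r|\le1$, we require $|r-\mathcal A\tilde w|\le1/2$ with probability at least $1/2$. Local computation, shared randomness and the number of rounds are unrestricted.

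**Lemma 1 (Amplification).** *Given a solver of cost $S$, one can solve (2.1) for $|r|\le1$ with negligible error and negligible failure probability, using $O(\Lambda(S+h^{-1}\Lambda))$ bits.*

*Proof.* Updating the residual and its norm to negligible error costs $O(h^{-1}\Lambda)$ bits. Suppose the residual is known to be at most $(3/4)^j$. Apply the solver to the rescaled residual, and keep the correction only if the new residual is at most $0.6(3/4)^j$. Corrections too large to be compatible with (2.3) are discarded at once. Each attempt succeeds with probability at least $1/2$, so $O(\Lambda)$ attempts suffice. ∎

## 3 Embedding of Dense Systems

### 3.1 Crossing wires

The following layout resembles the cross-point arrays of analog computing [18]. Let $Z$ be an $s\times s$ matrix with entries in $\{0,\pm1,\pm2\}$. Choose a box of interior nodes, indexed by $(p,q)\in[-1,8s+2]^2$. Define
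$$
z_i(p)=\begin{cases}Z_{ji},&p\in\{8j-6,8j-5\},\\-Z_{ji},&p\in\{8j-2,8j-1\},\\0,&\text{otherwise.}\end{cases}
$$
For $1\le i,j\le s$, the wires are the following sets of nodes.

- **Horizontal wires** have $0\le p\le8s+1$. The band $8i-7\le q\le8i$ is split into $\mathsf H_i^+$, where $q\le8i-4+z_i(p)$, and its complement $\mathsf H_i^-$. Two guard wires occupy $q\in\{-1,0\}$ and $q\in\{8s+1,8s+2\}$.
- **Vertical wires** have $0\le q\le8s+1$. The wire $\mathsf V_j^+$ has $8j-7\le p\le8j-4$, and $\mathsf V_j^-$ has $8j-3\le p\le8j$. Two guard wires occupy $p\in\{-1,0\}$ and $p\in\{8s+1,8s+2\}$.

Set $a=K$ on each mesh square whose four corners lie in one horizontal wire, and $a=1$ elsewhere. Define $b$ in the same way from the vertical wires.

Each horizontal wire is at least two nodes thick, and $z_i$ is constant on the pairs $\{2l,2l+1\}$. Hence $a_e\ge K/2$ if both ends of $e$ lie in one horizontal wire, and $a_e=1$ otherwise. The same holds for $b$ and the vertical wires.

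For $0\le l\le s$, define the readings
$$
(T_lw)_j=w(8j-7,8l)-w(8j,8l),\qquad (T'_lw)_i=w(8l,8i-7)-w(8l,8i).
$$
If $Z$ is block diagonal with blocks of order $s$, we give the blocks disjoint boxes and concatenate the readings.

**Lemma 2 (Wire estimate).** *Let $\gamma\ge\max\{1,\|Z\|\}$, $t=\gamma/\sqrt K$ and $\delta=\gamma s/\sqrt K$. For $f=0$ and $g=4T_0^TZx$, the solution of (2.1) satisfies*
$$
|Z(\hat x-x)|\le C\delta|x|,\qquad\text{where }\hat x=\tfrac12T_0'v.
$$

*Proof.* Consider first one block. Let $\phi_i=1_{\mathsf H_i^+}-1_{\mathsf H_i^-}$ and $\psi_j=1_{\mathsf V_j^+}-1_{\mathsf V_j^-}$. We claim that
$$
\sum_{\mathsf V_j^\pm}M\phi_i=\pm4Z_{ji},\qquad \sum_{\mathsf H_i^\pm}M\psi_j=\pm4Z_{ji}, \tag{3.1}
$$
and that the corresponding sums over guards vanish.

Write $\phi_i=\phi_i^0+\theta_i$, where $\phi_i^0$ corresponds to $Z=0$. The function $M\phi_i^0$ has zero column sums, and $M\psi_j$ has zero row sums. Thus all the sums vanish when $Z=0$.

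The function $\theta_i$ is supported on the two middle columns of the wires $\mathsf V_j^\pm$, with sum $\pm4Z_{ji}$ on $\mathsf V_j^\pm$. Multiplication by $M$ keeps this mass in the same wire, which proves the first identity. The indicator of $\mathsf H_i^\pm$ differs from its value at $Z=0$ by $\pm\theta_i/2$, and $\theta_i^TM\psi_j=8Z_{ji}$. This proves the second.

Let $e_i(w)$ be the sum of $(\delta_ew)^2$ over edges inside vertical wires in rows $8i-8,\dots,8i+1$. Then $\sum_ie_i(w)\le C\|w\|_B^2/(tK)$. In these rows the vertical wires are $O(s)$ connected pieces of bounded size, and they cover the support of $M\phi_i$. On each piece, subtract from $w$ its value at one node of row $8i$. Then (3.1) gives
$$
|w^TM\phi_i-4(Z^TT_iw)_i|\le C\sqrt{s\,e_i(w)}.
$$
Also $|(T_i-T_{i-1})w|^2\le Ce_i(w)$. Let $x_{\ge l}$ be $x$ with its first $l-1$ entries set to zero. Summation by parts gives
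$$
\Big|\sum_ix_i\big(Z^T(T_i-T_0)w\big)_i\Big|=\Big|\sum_l\langle Zx_{\ge l},(T_l-T_{l-1})w\rangle\Big|\le C\gamma|x|\sum_l\sqrt{e_l(w)}.
$$
Put $\phi_x=\sum x_i\phi_i$ and $\psi_y=\sum y_j\psi_j$. Since $\gamma^2s/(tK)=\delta$, this argument and its horizontal counterpart yield
$$
\begin{aligned}
|w^TM\phi_x-4\langle Zx,T_0w\rangle|&\le C\sqrt\delta\,|x|\,\|w\|_B,\\
|w^TM\psi_y-4\langle y,ZT_0'w\rangle|&\le C\sqrt\delta\,|y|\,\|w\|_A.
\end{aligned}\tag{3.2}
$$
The functions $\phi_x,\psi_y$ jump only across edges whose coefficient is one. Since $ts=\delta$,
$$
\|\phi_x\|_A\le C\sqrt\delta\,|x|,\qquad \|\psi_y\|_B\le C\sqrt\delta\,|y|. \tag{3.3}
$$
The boxes are disjoint, so (3.2) and (3.3) also hold for several blocks.

The equations $Av+Mu=0$ and $Mv-Bu=g$ now imply
$$
\|v\|_A^2+\|u\|_B^2=-g^Tu\le|\phi_x^TAv|+C\sqrt\delta\,|x|\,\|u\|_B.
$$
Hence $\|v\|_A+\|u\|_B\le C\sqrt\delta\,|x|$. Testing the second equation with $\psi_y$ gives
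$$
\psi_y^TMv=8\langle y,Zx\rangle+\psi_y^TBu.
$$
By (3.2) and (3.3), $|\langle y,Z(\hat x-x)\rangle|\le C\delta|x||y|$ for every $y$. ∎

### 3.2 Real matrices

**Theorem 1 (Embedding).** *Let $n\ge2$ be a power of two, $\kappa\ge1$, $k=\lceil\log_2K\rceil$ and $s=(k+1)n$. For a sufficiently large absolute constant $C_1$, suppose that*
$$
32s\le h^{-1},\qquad \varepsilon:=C_1n\kappa k^3/\sqrt K\le1.
$$
*Then some $t\in[K^{-1/2},1]$, depending only on $n$ and $K$, has the following property.*

*Let $F$ be block diagonal with at most $h^{-1}/(16s)$ real blocks of order $n$, and let $\|F\|\le1$ and $\|F^{-1}\|\le\kappa$. In each block of $Fx=y$, let $P_1$ hold the first half of the equations and $P_2$ the second half. Without communication, they can construct their parts of $a,b\in\{1,K\}$ and of $g$, with $|g|\le C\sqrt n\,|y|$, so that the solution of (2.1) with $f=0$ yields a vector $\hat x$ satisfying*
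$$
|\hat x-x|\le\varepsilon|x|.
$$
*Each entry of $\hat x$ is half the difference of two entries of $v$ belonging to $P_1$.*

*Proof.* We describe one block. Note that $n\le K$.

*Flattening.* As in [1], each processor multiplies its equations by a Hadamard matrix of order $n/2$ with random column signs. Call the combined multiplier $Q$. By Hoeffding's inequality, with probability at least $0.99$ all entries of $W=QF/\lambda$ lie in $[-1,1]$, where $\lambda=C\sqrt k$. Also $\|W\|\le\sqrt n$.

*Digits.* Round $W$ to a matrix $W^{(k)}$ with entries in $2^{-k}\mathbb Z$. For $j=k,\dots,1$, let $W_j$ have independent random signs where $2^jW^{(j)}$ is odd, and zeros elsewhere. Put $W^{(j-1)}=W^{(j)}-2^{-j}W_j$ and $W_0=W^{(0)}$.

All $W_j$ have entries in $\{0,\pm1\}$, and $W^{(k)}=\sum_j2^{-j}W_j$. The standard norm bound for independent bounded centered entries gives $\mathbb E\|W_j\|^2\le Cn$ for $j\ge1$, and hence also for $j=0$. Each processor can therefore choose its own rows so that $\sum_j\|W_j\|^2\le Cs$.

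*The integer system.* Let $Z$ be the matrix of the equations
$$
\sum_{j=0}^kW_jx^j=Qy/\lambda,\qquad Q_0(2x^j-x^{j-1})=0\quad(1\le j\le k),
$$
where $Q_0$ is a Hadamard matrix of order $n$. Then $\|Z\|\le\gamma:=C\sqrt s$.

The matrix $\tilde F=\lambda Q^{-1}W^{(k)}$ satisfies $\kappa\|\tilde F-F\|\le C\kappa\sqrt{nk}/K\le\varepsilon/4$. Thus $\|\tilde F^{-1}\|\le2\kappa$. The solution is $x^j=2^{-j}\tilde x$, where $\tilde x=\tilde F^{-1}y$ and $|\tilde x-x|\le\varepsilon|x|/2$.

Stack the boxes along $\Gamma$, with column $p=4n$ on $\Gamma$. Each processor then knows its own coefficients and right-hand side. Take $t=\gamma/\sqrt K$, which is at most one for large $C_1$.

*Error.* By Lemma 2, the errors $e^j=\hat x^j-x^j$ satisfy
$$
|Ze|\le R:=Cs^{3/2}K^{-1/2}|x|.
$$
The equations containing $Q_0$ give $e^j=2^{-j}e^0+d^j$ with $\sum_j|d^j|^2\le R^2/n$. The first $n$ equations then give $|W^{(k)}e^0|\le C\sqrt k\,R$. Therefore
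$$
|e^0|\le C\kappa\lambda n^{-1/2}\sqrt k\,R\le Cn\kappa k^{5/2}K^{-1/2}|x|\le\varepsilon|x|/2.
$$
Take $\hat x=\hat x^0$. For several blocks, the same estimates apply to the concatenated vectors. ∎

## 4 Information Needed to Exclude Singularity

Notation in this section is local. Let $n$ be sufficiently large, and put $\ell=\log n$.

A GOE matrix $X$ of order $d$ is a symmetric Gaussian matrix with $\mathbb Ee^{i\operatorname{tr}\Xi X}=e^{-|\Xi|^2}$ for symmetric $\Xi$. For independent GOE matrices $X,Y$, the norms of $X$ and $X-Y$ are at most $3\sqrt d$, except with probability $Ce^{-cd}$. We also use the Wegner estimate of [2]: for every fixed symmetric $D$ and every interval $J$,
$$
\mathbb E\,\#\{\text{eigenvalues of }X+D\text{ in }J\}\le C\sqrt d\,|J|. \tag{4.1}
$$

We will show that a short conversation cannot establish that $X-Y$ is nonsingular. We first treat product densities that are regular in the sense below, and then reduce the general case to this one.

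### 4.1 Regular densities

Let $n/2\le d\le n$, and let $\varphi\ge0$ be a function on symmetric matrices of order $d$. For a unit vector $v$, let $\gamma_v$ be the density of $Xv\sim N(0,I+vv^T)$. Put
$$
f(v,y)=\gamma_v(y)\,\mathbb E[\varphi(X)\mid Xv=y],\qquad \hat\varphi(\Xi)=\mathbb E[\varphi(X)e^{i\operatorname{tr}\Xi X}].
$$
With $\Theta=\exp(n\ell^{-14})$, call $\varphi$ *regular* if
$$
\mathbb E\varphi\le1,\qquad \varphi\le e^{n^2\ell^{-27}},\qquad f(v,\cdot)\le\Theta\gamma_v\ \text{ for all }v,\qquad |\hat\varphi(\Xi)|\le e^{-n^{-6}|\Xi|^2}. \tag{4.2}
$$

For functions of $(v,y)$ we use the $L^2$ inner product of the measure $\sqrt2(4\pi)^{d/2}dy\,dv$, where $dv$ is the uniform probability measure. Then $\|\gamma\|=1$. Plancherel's theorem gives
$$
\|f\|^2=\int|\hat\varphi(\Xi)|^2d\omega,\qquad \Xi=\tfrac12(\xi v^T+v\xi^T),\qquad d\omega=\sqrt2\,\pi^{-d/2}d\xi\,dv.
$$
The next lemma is a Gaussian relative of the inequalities for global functions in [10].

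**Lemma 3 (High frequencies).** *Let $\varphi$ be regular and $\epsilon=\ell^{-3}$. Then*
$$
\int_{|\xi\cdot v|\ge\epsilon\sqrt n}|\hat\varphi(\Xi)|^2d\omega\le e^{-n\ell^{-13}}.
$$

*Proof.* The region $|\xi|>n^4$ contributes at most $e^{-n^2/3}$, by the last condition in (4.2).

Write the nonzero eigenvalues of $\sqrt{8/d}\,\Xi$ as $\alpha$ and $-\alpha'$. With $\xi_\perp=\xi-(\xi\cdot v)v$, we have
$$
\alpha+\alpha'=\sqrt{8/d}\,|\xi|,\qquad \alpha-\alpha'=\sqrt{8/d}\,\xi\cdot v,\qquad \alpha\alpha'=2|\xi_\perp|^2/d.
$$
Split the remaining region into $O(\ell)$ shells $L\le\alpha+\alpha'<2L$, with $L\ge\epsilon$. On each shell, $|\alpha-\alpha'|\ge2\epsilon$. It suffices to rule out a shell $\mathcal S$ with
$$
\mathfrak m:=\int_{\mathcal S}|\hat\varphi|^2d\omega\ge e^{-2n\ell^{-13}}.
$$

*Step 1: moments.* Let $m=2\lceil n\ell^{-14}\rceil$. The function $R(X)=\int_{\mathcal S}\overline{\hat\varphi(\Xi)}e^{i\operatorname{tr}\Xi X}d\omega$ is real, and $\mathbb E[\varphi R]=\mathfrak m$. Jensen's inequality gives
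$$
\mathfrak m^m\le e^{n^2\ell^{-27}}\mathbb ER^m\le e^{n^2\ell^{-27}}\int_{\mathcal S^m}\prod_i|\hat\varphi(\Xi_i)|\,e^{-|\Sigma|^2}d\omega^m,\qquad \Sigma=\sum_{i=1}^m\Xi_i. \tag{4.3}
$$
Let $V_i$ be the span of $v_1,\xi_1,\dots,v_i,\xi_i$. Let $s_1,\dots,s_{2m}$ be the singular values of $\sqrt{8/d}\,\Sigma$ on $V_m$.

*Step 2: a volume bound.* We claim that, if $\sum_j(s_j-1)^2\ge\zeta$ on $\mathcal E\subset\mathcal S^m$, then
$$
\int_{\mathcal E}e^{-2|\Sigma|^2}d\omega^m\le n^{Cm^2}e^{-d\zeta/8}. \tag{4.4}
$$
Under $\omega$, the plane spanned by $v,\xi$ is uniform and independent of the coordinates $(|\xi_\perp|,\xi\cdot v)$. By Stirling's formula, these coordinates have density at most $Ce^{d/2}(\alpha\alpha')^{d/2-1}$. On $\mathcal S$ they range over a set of area $n^{O(1)}$.

Choose an orthonormal basis in each of the $m$ planes, and let $\Delta$ be the Gram determinant of these $2m$ vectors. Then $\prod_js_j=\Delta\prod_i\alpha_i\alpha_i'$.

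Put $d'=d-4m$. Lowering the exponent $d/2-1$ to $d'/2$ costs a total factor $n^{Cm^2}$. We have $2|\Sigma|^2=\frac d4\sum s_j^2$ and $2\log s+1-s^2\le-(s-1)^2$. The integrand times the densities is therefore at most
$$
n^{Cm^2}\Delta^{-d'/2}\exp\Big(-\frac{d'}4\sum_j(s_j-1)^2\Big).
$$
Generate each plane by two independent uniform unit vectors. The Gram determinant of all these vectors is at most $\Delta$. It is a product of independent $\mathrm{Beta}((d-j)/2,j/2)$ variables, $1\le j<2m$. Their moments of order $-d'/2$ are
$$
\frac{\Gamma(2m-j/2)\,\Gamma(d/2)}{\Gamma(2m)\,\Gamma((d-j)/2)}\le d^{j/2}.
$$
Thus $\mathbb E\Delta^{-d'/2}\le n^{Cm^2}$, which proves (4.4).

*Step 3: typical tuples.* Let $\nu=\mathfrak m^{-1}|\hat\varphi|^21_{\mathcal S}\,\omega$. Under $\nu$, the vector $v$ has density at most $\Theta^2/\mathfrak m$, by (4.2) and Plancherel's theorem. So does $\xi/|\xi|$, because exchanging these two unit vectors preserves $\Xi$ and $\omega$.

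Put $\eta=\epsilon/100$. Call an index $i$ *bad* if the projection of $v_i$ or $\xi_i/|\xi_i|$ onto $V_{i-1}$ has length greater than $\eta$. Since $m=o(\eta^2d)$, concentration on the sphere bounds the conditional $\nu$-probability of this event by
$$
C\Theta^2\mathfrak m^{-1}e^{-c\eta^2d}\le e^{-c\eta^2d/2}.
$$
Let $\mathcal E$ be the set of tuples with at most $\eta m$ bad indices. Then $\nu^m(\mathcal E^c)\le e^{-c\eta^3dm}$.

*Step 4: singular values on $\mathcal E$.* Let $\phi(s)=\min\{|s-1|,L\}$. This function is $1$-Lipschitz and has total variation at most $2L$. We follow $\sum_j\phi(s_j)$ through two changes of $\Sigma$.

First delete the bad terms. This perturbation has rank at most $2\eta m$, so the sum changes by at most $4\eta Lm$.

Next compress each remaining $\Xi_i$ to $V_{i-1}^\perp$. This changes $\sqrt{8/d}\,\Xi_i$ by at most $4\eta L$ in trace norm. By Mirsky's inequality, the sum again changes by at most $4\eta Lm$.

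The compressed terms act on mutually orthogonal planes. The two singular values of each differ from $\alpha_i,\alpha_i'$ by at most $4\eta L$ in total. Moreover,
$$
\phi(\alpha_i)+\phi(\alpha_i')\ge\min\{L,\max\{2\epsilon,L-2\}\}\ge\epsilon L/2.
$$
Consequently
$$
\sum_j|s_j-1|\ge\big((1-\eta)\epsilon/2-12\eta\big)Lm\ge\epsilon^2m/4,
$$
and $\sum_j(s_j-1)^2\ge\epsilon^4m/32$ on $\mathcal E$.

*Step 5: conclusion.* Apply the Cauchy–Schwarz inequality to (4.3) separately on $\mathcal E$ and $\mathcal E^c$. On $\mathcal E$, use (4.4) and Step 4. On $\mathcal E^c$, use (4.4) with $\zeta=0$ and Step 3. We obtain
$$
\mathfrak m^{m/2}\le2\exp\big(n^2\ell^{-27}+Cm^2\ell-c\epsilon^4nm\big).
$$
Hence $\mathfrak m\le e^{-cn\ell^{-12}}$, a contradiction. ∎

### 4.2 A shift inequality

**Lemma 4 (Shifting one factor).** *Let $F_1,F_2\in L^2(\mathbb R)$ have Fourier transforms supported in $[-\beta,\beta]$. For all real $E$,*
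$$
\|F_1(\cdot+E)F_2\|_\infty\le e^{2+C\beta|E|\ell}\|F_1F_2\|_\infty+e^{-n}\|F_1\|_\infty\|F_2\|_\infty.
$$

*Proof.* Normalize $\|F_i\|_\infty=1$. Suppose the left side equals $e^{-L}$ and is attained at $x_0$. We may assume $L\le n$. Put $x_1=x_0+E$.

Let $P_y$ be the Poisson kernel, and let $U_y,V_y$ be the Poisson integrals of $U_0=-\log|F_1|$ and $V_0=-\log|F_2|$. A bounded function $F$ of exponential type $\beta$ satisfies the classical inequality
$$
\log|F(x\pm iy)|\le (P_y*\log|F|)(x)+\beta y.
$$
Apply it upward by $y/2$, and then downward by $y/2$. This gives
$$
U_y\le U_0+\beta y,\qquad V_y\le V_0+\beta y.
$$
Maximality of $x_0$ gives $U_y(x_1)+V_y(x_0)\ge L=U_0(x_1)+V_0(x_0)$. Thus $|U_y(x_1)-U_0(x_1)|\le\beta y$.

It follows that $D_y:=U_y-U_{2y}+\beta y$ satisfies $D_y(x_1)\le4\beta y$. This function is the Poisson integral, at height $y$, of the nonnegative function $U_0-U_y+\beta y$.

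Now fix $y=\max\{|E|,1/\beta\}$, $J=\lceil\log_2n\rceil$ and $y'=2^Jy$. Then $U_{y'}(x_1)\le n+\beta y'\le2\beta y'$, and
$$
U_y=U_{y'}+\sum_{j<J}D_{2^jy}-\beta(y'-y).
$$
A nonnegative Poisson integral at height $z\ge|E|$ grows by at most a factor $1+2|E|/z$ under a shift by $E$. Hence $U_y(x_0)\le U_y(x_1)+(4+8J)\beta|E|$. Finally,
$$
-\log\|F_1F_2\|_\infty\le U_y(x_0)+V_y(x_0)\le L+2\beta y+(4+8J)\beta|E|.\qquad\text{∎}
$$

### 4.3 Regular products contain singular matrices

Let $\varphi_1,\varphi_2$ be bounded and nonnegative, with associated functions $f_1,f_2$. Write $\Phi=\varphi_1(X)\varphi_2(Y)$. For a fixed symmetric $D$, let $G=X-Y-D$ have eigenvalues $\lambda_i$ and characteristic polynomial $\chi$. Under the weight $\Phi$, the matrix $G$ has a continuous Lebesgue density $\varrho$, dominated by a Gaussian.

Parametrize $G=Evv^T+G_0$, where $G_0$ acts on $v^\perp$. The Jacobian is $|\det(G_0-EI)|=|\chi'(E)|$, and each eigenvalue is covered twice. With $c_d=\sqrt2\,2^d\Gamma(d/2)$, we obtain for $\Psi\ge0$
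$$
c_d\,\mathbb E\Big[\Phi\sum_i\frac{\Psi(\lambda_i,G)}{|\chi'(\lambda_i)|}\Big]=\sqrt2(4\pi)^{d/2}\iiint\Psi(E,G)\varrho(G)\,dG_0\,dv\,dE. \tag{4.5}
$$
We record three consequences.

First, integration over $G_0$ gives the density of $Gv$ at $Ev$. If $\Psi$ depends only on $E$, the right side is therefore $\int\Psi H\,dE$, where
$$
H(E)=\big\langle f_1(v,y+Dv+Ev),\,f_2(v,y)\big\rangle.
$$
For $\Phi=1$ and $D=0$, we have $H(0)=1$.

Second,
$$
H(0)=\lim_{s\downarrow0}\frac{s\,c_d}{2}\,\mathbb E\big[\Phi\,|\det G|^{s-1}\big]. \tag{4.6}
$$
To see this, take $\Psi=|\chi'(E)|\,|\det G|^{s-1}1_{|E|<\sigma(G_0)}$. The ratio $\Psi/|E|^{s-1}$ is at most $2^d|\det G_0|^s$, and it tends to one as $(E,s)\to0$. The measures $\frac s2|E|^{s-1}dE$ concentrate at zero, so dominated convergence applies.

Third, take $\Phi=1$, $D=0$ and $d=n+1$. By (4.5), the mean eigenvalue density at zero is $\mathbb E|\det G_0|/c_{n+1}$. Since $c_d/c_{d-1}\le\sqrt{2d}$, estimate (4.1) gives, for matrices of order $n$,
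$$
\mathbb E|\det(X-Y)|\le Cn\,c_n. \tag{4.7}
$$

**Lemma 5 (Weight of singular matrices).** *Let $\varphi_1,\varphi_2$ be regular and $\operatorname{rank}D\le n\ell^{-2}$. Let $\mathcal W$ be the event that $\|X-Y\|\le3\sqrt n$ and $\sigma(G)\ge1/n$. Then*
$$
c_d\,\mathbb E\big[\Phi1_{\mathcal W}/|\det G|\big]\le n^3\big(H(0)+e^{-n\ell^{-13}/3}\big).
$$

*Proof.* Put $\beta=\sqrt n\,\ell^{-3}$. Remove the frequencies $|\xi\cdot v|>\beta$ from $f_1,f_2$. By Lemma 3, each changes by at most $e^{-n\ell^{-13}/2}$ in norm. Their norms are at most $\Theta$.

Restrict the filtered functions, the first shifted by $Dv$, to a line $y=y_0+xv$ with $y_0\perp v$. Call the restrictions $F_1,F_2$. Fourier inversion gives $\|F_i\|_\infty\le\sqrt\beta\,\|F_i\|_2$ and $\|F_1F_2\|_\infty\le\beta\|F_1F_2\|_1$. By Lemma 4,
$$
\int_{-n}^n|F_1(x+E)F_2(x)|\,dx\le2n\beta\big(e^{2+C\beta|E|\ell}\|F_1F_2\|_1+e^{-n}\|F_1\|_2\|F_2\|_2\big).
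$$
Integrate over all lines and undo the filtering. Because $f_1,f_2\ge0$, the integral of $\|F_1F_2\|_1$ is at most $H(0)+2\Theta e^{-n\ell^{-13}/2}$. The part of $f_2$ with $|x|>n$ has norm at most $\Theta e^{-n}$. Hence
$$
H(E)\le Cn^{3/2}e^{C\sqrt n|E|/\ell^2}\big(H(0)+e^{-n\ell^{-13}/3}\big). \tag{4.8}
$$

We next construct a fast decreasing polynomial, in the sense of [13]. For odd $j$, the polynomial $\sin(j\arcsin x)/(jx)$ equals one at zero. On $[-1,1]$ its modulus is at most $\min\{1,1/(j|x|)\}$.

Let $n'=\lfloor n/(20\ell)\rfloor$. For $i=1,\dots,n'$, take the least odd $j\ge3n'/i$, and let $p$ be the product of these polynomials. Then
$$
\deg p\le n/4,\qquad p(0)=1,\qquad |p(x)|\le3e^{-n'|x|}\quad(|x|\le1).
$$
On $\mathcal W$, at most $\operatorname{rank}D$ eigenvalues have modulus greater than $3\sqrt n$. Thus
$$
P(E)=p\Big(\frac E{3\sqrt n}\Big)\prod_{|\lambda_j|>3\sqrt n}\Big(1-\frac E{\lambda_j}\Big)
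$$
has degree less than $d$, and $|P(\lambda_i)|\le3e^{-c\sqrt n|\lambda_i|/\ell}$ for all $i$. The partial fraction expansion of $P/\chi$, evaluated at zero, gives
$$
\frac1{|\det G|}\le3n\sum_i\frac{e^{-c\sqrt n|\lambda_i|/\ell}}{|\chi'(\lambda_i)|}.
$$
By (4.5), the quantity to be estimated is at most $3n\int e^{-c\sqrt n|E|/\ell}H(E)\,dE$. Inserting (4.8) proves the lemma. ∎

### 4.4 General product densities

**Theorem 2 (Testing nonsingularity).** *Let $X,Y$ be independent GOE matrices of sufficiently large order $n$, and suppose they are also independent given a random variable $\Pi$. Let acceptance be an event determined by $\Pi$, with*
$$
\Pr[\text{accept}]\ge\tfrac12,\qquad \Pr[\text{accept}\mid X,Y]\le n^{-5}\quad\text{whenever }\sigma(X-Y)\le n^{-2}.
$$
*Then the mutual information satisfies $I(X,Y;\Pi)\ge n^2\ell^{-30}$.*

*Proof.* Suppose that $I=I(X,Y;\Pi)$ is smaller, and put $S_0=100(I+1)$. Let $\varphi_1,\varphi_2$ be the densities of $X,Y$ given $\Pi$, relative to the GOE law. Abort if $\varphi_1(X)$ or $\varphi_2(Y)$ exceeds $e^{S_0}$. By Markov's inequality, this has probability at most $0.01$. Otherwise replace $\varphi_i$ by $\varphi_i1_{\varphi_i\le e^{S_0}}$.

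*Step 1: revealing directions.* We use a continuous form of the density-restoring partition of [12]. At stage $q$, the restrictions of $X,Y$ to a subspace $V$ of dimension $q$ have been revealed. Their compressions $X_1,X_2$ to $V^\perp$ are conditionally independent, with densities $\varphi_i/\mu_i$ relative to the GOE law. Here $\mu_i=\mathbb E\varphi_i$ and $\varphi_i\le e^{S_0}$.

Choose a dense sequence $v_j$ in the unit sphere of $V^\perp$. Starting from $\varphi_i^1=\varphi_i$, define
$$
h_i^j(y)=\mathbb E_{\rm GOE}[\varphi_i^j\mid X_iv_j=y],\qquad \varphi_i^{j+1}=\varphi_i^j\,1\{h_i^j(X_iv_j)\le\Theta\mu_i\}.
$$
Let $J_i$ be the first $j$ at which this indicator vanishes.

If $j=\min\{J_1,J_2\}$ is finite, reveal $j$, $X_1v_j$ and $X_2v_j$, and add $v_j$ to $V$. The next stage uses the restrictions of the $\varphi_i^j$, whose masses are $\mu_i'=h_i^j(X_iv_j)$.

If both indices are infinite, stop. On this event, $(X_1,X_2)$ has the product subdensity with factors $\varphi_i^\infty/\mu_i$. These factors satisfy the third condition in (4.2) for every $v_j$, and hence for every $v$ by weak continuity.

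For each $j$ we have $\mathbb E[\mu_2/h_2^j(X_2v_j);\,J_2\ge j]\le1$. On $\{J_1=j\}$ we have $\mu_1/h_1^j(X_1v_j)\le1/\Theta$. Using independence, summing over $j$, and exchanging the two sides gives
$$
\mathbb E\Big[\frac{\mu_1\mu_2}{\mu_1'\mu_2'};\ \text{continue}\Big]\le\frac2\Theta.
$$
By induction,
$$
\mathbb E\big[(\mu_1\mu_2)^{-1};\ \text{stage }q\text{ is reached}\big]\le(2/\Theta)^q.
$$
Since $\mu_i\le e^{S_0}$, stage $q_0=\lceil n\ell^{-15}\rceil$ is reached with probability $o(1)$. Except with probability $0.02$, every stage has $\mu_1\mu_2\ge0.01$. In that case $\varphi_i/\mu_i\le100e^{2S_0}\le e^{n^2\ell^{-27}}$.

*Step 2: adding noise.* Let $\theta=n^{-3}$, and put
$$
\tilde X=\sqrt{1-\theta^2}\,X+\theta X^*,\qquad \tilde Y=\sqrt{1-\theta^2}\,Y+\theta Y^*,\qquad \tilde G=\tilde X-\tilde Y,
$$
where $X^*,Y^*$ are fresh GOE matrices. Then $\tilde X,\tilde Y$ are independent GOE matrices.

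Given $(\tilde X,\tilde Y)$, the matrix $X-Y$ is within $3\theta\sqrt n$ of $\sqrt{1-\theta^2}\,\tilde G$, except with probability $Ce^{-cn}$. So the conditional acceptance probability is at most $2n^{-5}$ when $\sigma(\tilde G)\le\theta$. Matrices with $\sigma(\tilde G)>\theta$ do not contribute to the limit in (4.6). Therefore
$$
\limsup_{s\downarrow0}\frac{s\,c_n}2\,\mathbb E\big[1_{\rm accept}|\det\tilde G|^{s-1}\big]\le2n^{-5}. \tag{4.9}
$$

*Step 3: the Schur complement.* Let $G_{11}$ be the compression of $\tilde G$ to $V$. Call a stage $q<q_0$ *good* if $\Pi$ accepts, $\mu_1\mu_2\ge0.01$, and $\sigma(G_{11})\ge n^{-5}$. The last condition is void for $q=0$. At the final stage it fails with probability $o(1)$, by (4.1) applied to the fresh noise.

Condition on the data at the start of a good stage and on $\tilde X|_V,\tilde Y|_V$. On the event of stopping at this stage, the compressions of $\tilde X,\tilde Y$ to $V^\perp$ have a product subdensity. Its factors are regular: the noise preserves the first three conditions in (4.2) and supplies the fourth.

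The Schur complement $G$ of $G_{11}$ has the form required by Lemma 5, with $d=n-q$ and $\operatorname{rank}D\le q$. Moreover,
$$
\det\tilde G=\det G_{11}\det G,\qquad \sigma(G)\ge\sigma(\tilde G),\qquad \frac{c_n}{c_d|\det G_{11}|}\le n^{6q_0}.
$$
Multiply Lemma 5 by the last quotient, and express $H(0)$ by (4.6). Then average over the conditioning and sum over $q$. Fatou's lemma and (4.9) give
$$
c_n\,\mathbb E\big[1_{\mathcal E}/|\det\tilde G|\big]\le2n^{-2}+q_0n^{3+6q_0}e^{-n\ell^{-13}/3}\le3n^{-2}.
$$
Here $\mathcal E$ is the event that the process stops at a good stage, $\|\tilde G\|\le3\sqrt n$, and $\sigma(\tilde G)\ge1/n$.

The preceding estimates and (4.1) give $\Pr[\mathcal E]\ge0.4$. By (4.7), $|\det\tilde G|\le n^{3/2}c_n$ with probability $1-o(1)$. The left side is therefore at least $n^{-3/2}/4$, a contradiction. ∎

## 5 Lower Bound for All Solvers

**Theorem 3 (Lower bound).** *For all $h$ and $K$ as in Section 2, there is $\tau\in[K^{-1/2}h^2,h^2]$ such that every solver of cost $S$ satisfies*
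$$
S+h^{-1}\ge c\Lambda^{-37}h^{-1}\min\{K^{1/4},h^{-1}\}.
$$
*It is enough that the solver works for coefficients with values in $\{1,K\}$.*

*Proof.* Let $n$ be the largest power of two below $c_0\Lambda^{-2}\min\{K^{1/4},h^{-1}\}$, for a small constant $c_0$. If there is none, or if $n$ is below a fixed constant, the assertion is trivial.

Give $P_1$ and $P_2$ independent GOE matrices $X^{(j)}$ and $Y^{(j)}$ of order $n$, for $j=1,\dots,m$. Here $m\ge c/(hn\Lambda)$ is the number of blocks of order $4n$ allowed by Theorem 1. If a matrix has norm greater than $3\sqrt n$, its owner replaces it by zero and announces rejection of that index.

By (4.1), we can fix $\mu=c/\sqrt n$ so that $G=X-Y$ has $\sigma(G)\ge2\mu$ with probability at least $3/4$. The system $(G-i\mu I)x=y$ is equivalent to
$$
(X-i\mu I)x-\sqrt n\,x'=y,\qquad Yx-\sqrt n\,x'=0.
$$
Take real and imaginary parts and divide by $5\sqrt n$. The resulting matrix has order $4n$, norm at most one, and inverse norm at most $\kappa=Cn$. Its equations are split as in Theorem 1. For small $c_0$, that theorem applies with $\varepsilon\le1/4$, and it determines $\tau$.

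By Lemma 1 and Theorem 1, $P_1$ can approximate the concatenated solution of all $m$ systems with relative error $1/4$, plus a negligible error. It sends the result to $P_2$, and both update their residuals. After $O(\Lambda)$ repetitions the error is negligible.

For each index, choose a shared uniform real unit vector $x_0$. The processors compute, for all indices together,
$$
x_J=\big(\mu(G-i\mu I)^{-1}\big)^Jx_0,\qquad J=\lceil7\log_2n\rceil.
$$
They announce acceptance of an index not already rejected if the computed norm of $x_J$ is at most $2n^{-7}$. The total cost is $O(\Lambda^4(S+h^{-1}))$ bits.

If $\sigma(G)\ge2\mu$, then $|x_J|\le n^{-7}$. Each index is therefore accepted with probability at least $1/2$.

If $G$ has an eigenvalue of modulus at most $n^{-2}$, with unit eigenvector $e$, then $|x_J|\ge|e\cdot x_0|/2$. Acceptance then has probability at most $Cn^{-13/2}$ plus a negligible term. This is below $n^{-5}$.

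Let $\Pi$ consist of the transcript and the shared randomness. Given $\Pi$, the inputs of the two processors remain independent. Theorem 2 thus applies to every index. Since the pairs are independent,
$$
mn^2\log^{-30}n\le\sum_jI(X^{(j)},Y^{(j)};\Pi)\le I(\text{all inputs};\Pi)\le C\Lambda^4(S+h^{-1}).
$$
Substituting $m$ and $n$ completes the proof. ∎

**Corollary 1 (Iteration counts).** *Suppose that the setup of a method, and each of its iterations, exchanges at most $Wh^{-1}$ bits across $\Gamma$, where $W\ge1$. At the time step of Theorem 3, halving the residual with probability at least $1/2$ requires, in the worst case, at least*
$$
cW^{-1}\Lambda^{-37}\min\{K^{1/4},h^{-1}\}-2
$$
*iterations.*

**Remark 1.** The cycles of [20] use bounded stencils and exchange $O(h^{-1}\Lambda)$ numbers. Each of the first $h^{-1}$ GMRes steps adds $O(h^{-1})$ inner products. With polylogarithmic word length, these methods therefore have $W=\Lambda^{O(1)}$. The corollary applies equally to algebraic multigrid and adaptive coarse spaces whenever they obey the same budget.

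## 6 A Solver That Attains the Bound

Change the sign of the second equation in (2.1). The matrix becomes $\mathcal L=\mathcal J+\operatorname{diag}(A,B)$, with $\mathcal J$ skew-symmetric.

### 6.1 Compression of the interface operator

We use hierarchical low-rank approximation as in [6]. The determinant argument follows the dimension counting of Li and Wang [15].

**Lemma 6 (Interface compression).** *For $0<t\le K/h^2$, the block $(\mathcal L^{-1})_{\Gamma\Gamma}$ can be described to negligible error with $O(h^{-1}\sqrt K\,\Lambda^3)$ bits.*

*Proof.* Suppose first that $t\le K^{-1/2}$. The matrix $T$ in (2.2) then has spectrum in $[0,CK]$. Approximate $M^{-1}$ by a positive definite polynomial in $M$ of degree $O(\Lambda)$. Then approximate $(I+T)^{-1}$ by a Chebyshev expansion of degree $O(\sqrt K\Lambda)$. It follows that entries of $\mathcal L^{-1}$ at node distance greater than $C\sqrt K\Lambda^2$ are negligible, which suffices.

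Now let $t\ge K^{-1/2}$, and extend grid functions by zero outside $\Omega$. Let $Q_r$ be the square of nodes of radius $r$ about a node of $\Gamma$. For $w=(v,u)$, let $E_r(w)$ be the part of $\|v\|_A^2+\|u\|_B^2$ carried by edges within $Q_r$.

Suppose $\mathcal Lw=0$ at the interior nodes of $\Omega$ in $Q_{2\rho}$. Test with $1_{Q_r}w$, for $\rho<r<2\rho$. Mass terms with both nodes in $Q_r$ cancel. The others contain
$$
v_iu_j-u_iv_j=v_i(u_j-u_i)-u_i(v_j-v_i).
$$
Thus
$$
E_r(w)\le C(Kt+t^{-1})^{1/2}\,|w|_{\partial Q_r}\,\big(E_{r+1}(w)-E_{r-1}(w)\big)^{1/2}.
$$
For even $m\le\rho$, require $w$ to vanish at $m/2$ nearly equally spaced nodes of $\partial Q_r$. The one-dimensional Poincaré inPoincaré inequality gives $|w|_{\partial Q_r}^2\le C(\rho/m)^2t^{-1}(E_r-E_{r-1})$. Since $t^{-1}\le Kt$, on a subspace of codimension at most $m$ we obtain
$$
E_{r+1}\ge\Big(1+\frac{cm}{\rho\sqrt K}\Big)E_{r-1}.
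$$
Take any $2m$-dimensional space of such solutions on which $E_\rho$ is definite. Multiplying determinant ratios over every second $r$ gives
$$
\det E_{2\rho}\ge e^{cm^2/\sqrt K}\det E_\rho.
$$
Hence every $2m$-dimensional space of solutions contains a nonzero $w$ with $E_\rho(w)\le e^{-cm/\sqrt K}E_{2\rho}(w)$.

Take $m=C\sqrt K\Lambda$. The energy $E_\rho$ controls $w$ on $Q_\rho$ up to two constants. By the min–max principle and (2.3), the block of $\mathcal L^{-1}$ from $\Gamma\setminus Q_{2\rho}$ to $\Gamma\cap Q_\rho$ is negligibly close to a matrix of rank $O(\sqrt K\Lambda)$. For $\rho<m$ this is trivial.

The usual dyadic partition of $\Gamma\times\Gamma$ has $O(h^{-1}/\rho)$ separated blocks of size $\rho$ on each of $O(\Lambda)$ levels. It leaves $O(h^{-1})$ entries near the diagonal. Store these entries and the low-rank factors with $O(\Lambda)$ bits per number. ∎

### 6.2 Preconditioning with clipped coefficients

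**Theorem 4 (Upper bound).** *For every $0<\tau\le1$, there is a deterministic solver for all elementwise constant $1\le a,b\le K$, with cost at most*
$$
C\Lambda^3h^{-1}\min\{K^{1/4},h^{-1}\}.
$$

*Proof.* Sending all the data costs $O(h^{-2}\Lambda)$ bits. For the other bound, clip $a$ and $b$ to $[K^{1/4},K^{3/4}]$, and call the resulting matrix $\tilde{\mathcal L}$. Its coefficients have contrast at most $\sqrt K$.

Processor $P_2$ extends its clipped coefficients by the constant $K^{1/4}$ to the left half. It sends the interface block of the corresponding inverse. By Lemma 6, this takes $O(h^{-1}K^{1/4}\Lambda^3)$ bits.

Processor $P_1$ inverts this block, subtracts the known contribution of the artificial left half, and adds its own contribution. By (2.3), it obtains the interface Schur complement of $\tilde{\mathcal L}$ to negligible error. Every subsequent solve with $\tilde{\mathcal L}$ costs $O(h^{-1}\Lambda)$ bits.

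We now use the iteration of Eyre and Milton [11]. Write
$$
\tilde{\mathcal L}=\mathcal J+\mathcal D^T\mathcal D,\qquad \mathcal L=\mathcal J+\mathcal D^T\mathcal C\mathcal D.
$$
Here $\mathcal D$ is the weighted elementwise gradient, and $\mathcal C$ is diagonal with entries in $[K^{-1/4},K^{1/4}]$. The matrix $\mathcal R=(\mathcal C-I)(\mathcal C+I)^{-1}$ has norm at most $1-K^{-1/4}$.

If $\mathcal Lw=r$, then $z=(\mathcal C+I)\mathcal Dw$ satisfies
$$
z=(I-2\mathcal D\tilde{\mathcal L}^{-1}\mathcal D^T)\mathcal Rz+2\mathcal D\tilde{\mathcal L}^{-1}r,\qquad w=\tilde{\mathcal L}^{-1}(r-\mathcal D^T\mathcal Rz).
$$
For $w'=\tilde{\mathcal L}^{-1}\mathcal D^Ty$, skew-symmetry gives $|\mathcal Dw'|^2=\langle y,\mathcal Dw'\rangle$. Hence $I-2\mathcal D\tilde{\mathcal L}^{-1}\mathcal D^T$ is an isometry.

Fixed point iteration therefore reaches negligible error in $O(K^{1/4}\Lambda)$ steps. Each step costs $O(h^{-1}\Lambda)$ bits. ∎

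**Remark 2 (Equal coefficients).** If $a=b$, then $O(h^{-1}\Lambda^2)$ bits suffice. Let $\mathcal P=\operatorname{diag}(A+M,A+M)$. Simultaneous diagonalization shows that $\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$ has singular values in $[2^{-1/2},1]$. Also, $A+M$ is spectrally equivalent to $A+I$.

The contribution of $P_2$ to the interface Schur complement of $A+I$ is a graph Laplacian plus a nonnegative diagonal. By [5], it is spectrally equivalent, with absolute constants, to a matrix with $O(h^{-1})$ nonzero entries. Sending this matrix gives a preconditioner $\tilde{\mathcal P}$ equivalent to $\mathcal P$. Richardson iteration for $(\tilde{\mathcal P}^{-1}\mathcal A)^2$ then converges in $O(\Lambda)$ steps.

## 7 Conclusions

On the uniform planar mesh, two different scalar coefficients of contrast $K$ raise the worst-case communication cost by the factor $\min\{K^{1/4},h^{-1}\}$, up to logarithms. For $K=h^{-4}$, no solver improves on sending an entire subdomain by more than a polylogarithmic factor. Mass lumping does not remove this obstruction, whereas equal coefficients do.

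The lower bound is asymptotic, and we have not optimized its logarithmic exponent. It does not cover the case in which one coefficient is constant, and it does not contradict the experiments of [20]. The matching upper bound concerns communication only, not arithmetic work.
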